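# A cube-root law for deterministic methods for variational inequalities and fixed point problems with countably many weighted mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** We study deterministic methods for a monotone Lipschitz variational inequality combined with the fixed point problems of countably many nonexpansive mappings in an infinite-dimensional Hilbert space. A common solution lies within distance one of the starting point, and $N$ evaluations are allowed. The error is the squared residual, in which the mappings have known weights $l_1\ge l_2\ge\cdots\ge0$ with sum one. We prove that the optimal worst-case error is, up to absolute constants,

$$\frac1N+\frac1{N^2}\Big(\sum_{j=2}^{N+1}l_j^{1/3}\Big)^3+\sum_{j>N+1}l_j .$$

For convex feasibility problems, where the mappings are projections, the same formula holds without the term $1/N$. For these problems we also determine the optimal error exactly when the order of the projections is prescribed. For $m$ equal weights we determine it exactly among all deterministic methods.

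**Keywords** Variational inequalities · Nonexpansive mappings · Countable families · Convex feasibility · Lower complexity bounds

## 1 Introduction

Let $C$ be a nonempty closed convex subset of an infinite-dimensional real Hilbert space $\mathbb H$. We consider the problem of finding $p\in C$ such that

$$\langle F(p),x-p\rangle\ge0\quad\forall\,x\in C,\qquad T_jp=p\quad\forall\,j\ge1. \tag{1.1}$$

Throughout the paper, $F:\mathbb H\to\mathbb H$ is monotone and $L$-Lipschitz continuous, every $T_j:C\to C$ is nonexpansive, and the solution set $\Psi$ is nonempty. We write $P_K$ for the projection onto a closed convex set $K$ and put $S_j=T_jP_C$. When $C=\mathbb H$, $F=0$ and $T_j=P_{K_j}$, we call (1.1) a *feasibility problem*.

For the variational inequality alone, Censor, Gibali and Reich [4] introduced the subgradient extragradient step $w\mapsto E(w)$:

$$\begin{cases}y=P_C(w-\lambda F(w)),\\ H=\{x\in\mathbb H:\langle w-\lambda F(w)-y,x-y\rangle\le0\},\\ E(w)=P_H(w-\lambda F(y)).\end{cases} \tag{1.2}$$

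Bruck [2] showed that a countable family with a common fixed point can be replaced by its average with positive summable weights $l_j$. Zhang, Fang and Chen [17] combined these ideas in the method

$$\begin{cases}w_i=x_i+\theta_i(x_i-x_{i-1}),\quad z_i=E(w_i),\quad L_i=\sum_{j\le i}l_jS_j\big/\sum_{j\le i}l_j,\\ t_i=(1-\alpha_i)w_i+\alpha_i[\beta_iz_i+(1-\beta_i)L_iz_i],\\ Q_i=\{x\in C:\langle x_i-x,x_0-x_i\rangle\ge0,\ \|t_i-x\|\le\|w_i-x\|\},\\ x_{i+1}=P_{Q_i}(x_0).\end{cases} \tag{1.3}$$

For suitable parameters they proved strong convergence to $P_\Psi(x_0)$, whatever the positive summable weights are. Their theorem gives no rate, and iteration $i$ evaluates $i$ of the mappings. We ask what accuracy can be reached with $N$ evaluations, and how it depends on the weights.

Fix $\lambda=1/(2L)$ and weights $l_1\ge l_2\ge\cdots\ge0$ with sum one. Zero weights account for finite families. We measure the error by

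$$R(x)=\|x-P_C(x-\lambda F(x))\|^2+\sum_{j\ge1}l_j\|x-S_jx\|^2 .$$

For positive weights, $R$ vanishes exactly on $\Psi$. For a feasibility problem, $R(x)=\sum_jl_j\,d(x,K_j)^2$.

A *method* knows $C$, $L$, the weights, $x_0$ and the budget $N\ge1$. It makes at most $N$ *calls*, each evaluating $F$ or one $S_j$ at one point, and then returns a point. All its choices are arbitrary deterministic functions of the earlier answers. Other operations, including projections onto $C$, are free.

Let $\mathcal E_N$ be the infimum over methods of the worst value of $R$ at the output, over problems with $d(x_0,\Psi)\le1$. Let $\mathcal P_N$ be the same quantity for feasibility problems. Put

$$\Phi_N=\frac1{N^2}\Big(\sum_{j=2}^{N+1}l_j^{1/3}\Big)^3+\sum_{j>N+1}l_j .$$

Our main result is that, with constants independent of $N$ and of the weights,

$$\mathcal P_N\asymp\Phi_N,\qquad \mathcal E_N\asymp\frac1N+\Phi_N . \tag{1.4}$$

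It follows that $\mathcal P_N=O(N^{-2})$ if and only if $\sum_jl_j^{1/3}<\infty$, and that $\mathcal E_N=O(N^{-1})$ if and only if $l_j=O(j^{-2})$. For weights proportional to $j^{-s}$, method (1.3) needs in the worst case at least a constant times the square of the optimal number of calls.

For one nonexpansive mapping, the optimal squared residual is $4/(N+1)^2$, by results of Lieder [8] and Park and Ryu [11]. The closest earlier work on many components is that of Woodworth and Srebro [14]. They showed that deterministic minimization of an average of $m$ convex functions with a common smoothness constant has optimal error of order $m^2/N^2$. Evaluating components at different rates is the idea behind gradient sliding [7, 16]. Randomized methods for the residual of a finite sum of operators are studied in [3, 18]. Weight-dependent rates for a particular viscosity scheme with countably many mappings appear in [19].

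Our results differ from these in three ways. First, (1.4) holds for all weights and loses no logarithm. An equal-weight bound, applied to the $k$ heaviest components, gives only $k^3l_k/N^2$. For $l_j\asymp j^{-3}$ this misses a factor $\log^3N$, which we obtain from a maximal inequality. Secondly, for feasibility problems with a prescribed order of projections, our upper and lower bounds are dual to each other and coincide exactly. Thirdly, for $m\ge2$ equally weighted sets we prove that the cyclic order is optimal among all adaptive orders, and that $\mathcal P_N\sim(m^2-1)/(12N^2)$. For unequal weights and adaptive orders we obtain only the order (1.4). We make no claim about randomized methods or spaces of fixed finite dimension.

Section 2 collects the tools. Section 3 contains the algorithm, the lower bounds and the theorems, and Section 4 gives two examples.

## 2 Preliminaries

We use the following standard facts [1]. The projection $P_K$ is nonexpansive, and $\langle x-P_Kx,y-P_Kx\rangle\le0$ for $y\in K$. If $S$ is nonexpansive, then $A=(I-S)/2$ satisfies

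$$\langle Aw-Au,w-u\rangle\ge\|Aw-Au\|^2. \tag{2.1}$$

**Lemma 2.1** [12] *If $v_1,\dots,v_M$ are continuous convex functions on a nonempty compact convex subset $X$ of a Euclidean space, then there is a probability vector $\pi$ with $\min_X\sum_i\pi_iv_i=\min_X\max_iv_i$.*

**Lemma 2.2** *If real numbers $n_j\ge0$ satisfy $\sum_{j\ge2}n_j\le N$, then $\sum_{j\ge2}l_j(1+n_j)^{-2}\ge\Phi_N/8$. For some such numbers this sum is at most $\Phi_N$.*

*Proof* Let $\sigma=\sum_{j=2}^{N+1}l_j^{1/3}$. Since $\sum_{j=2}^{N+1}(1+n_j)\le2N$, Hölder's inequality shows that the sum is at least $\sigma^3/(4N^2)$. At most $N$ indices have $n_j\ge1$, so the sum is also at least $\frac14\sum_{j>N+1}l_j$. Averaging the two bounds gives the first claim.

For the second, take $n_j=Nl_j^{1/3}/\sigma$ for $2\le j\le N+1$ and $n_j=0$ otherwise. If $\sigma=0$, take all $n_j=0$. □

We give the variational inequality the index $0$ and the weight $l_0=1$. For $u\in\mathbb H$, let $\hat u$ be the fixed point of the $\frac12$-contraction $x\mapsto P_C(u-\lambda F(x))$. Put

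$$A_0=I-E,\qquad B_0u=u-\hat u,\qquad A_j=B_j=\tfrac12(I-S_j)\quad(j\ge1).$$

The next lemma treats (1.2) as an inexact proximal step, in the manner of Solodov and Svaiter [13].

**Lemma 2.3** *For all $j\ge0$, $w,u\in\mathbb H$ and $p\in\Psi$,*

$$\langle A_jw,w-p\rangle\ge\tfrac23\|A_jw\|^2, \tag{2.2}$$

$$\langle A_jw-B_ju,w-u\rangle\ge\tfrac12\|B_ju\|^2-\tfrac52\|A_jw\|^2. \tag{2.3}$$

*Moreover, $R(u)\le4\sum_{j\ge0}l_j\|B_ju\|^2$.*

*Proof* For $j\ge1$, use (2.1), $A_jp=0$ and $\|a-b\|^2\ge\frac12\|b\|^2-\|a\|^2$.

For $j=0$, let $y$ and $H$ be as in (1.2), and put $a=A_0w$, $e=w-y$ and $b=B_0u$. Since $y=P_H(w-\lambda F(w))$, we have $\|a-e\|=\|y-E(w)\|\le\frac12\|e\|$. Hence $\frac23\|a\|\le\|e\|\le2\|a\|$ and

$$2\langle a,e\rangle\ge\|a\|^2+\tfrac34\|e\|^2\ge\tfrac43\|a\|^2.$$

The vector $a-\lambda F(y)$ is a nonnegative multiple of $w-\lambda F(w)-y$, so it lies in the normal cone of $C$ at $y$. Likewise $b-\lambda F(\hat u)$ lies in the normal cone at $\hat u$. Monotonicity gives $\langle a-b,y-\hat u\rangle\ge0$, that is,

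$$\langle a-b,w-u\rangle\ge\langle a-b,e-b\rangle=\|b\|^2+\langle a,e\rangle-\langle b,a+e\rangle .$$

For $u=p$ we have $b=0$, which gives (2.2). In general the right side is at least $\frac12(\|b\|^2-\|a\|^2-\|e\|^2)$, which gives (2.3).

Finally, $\|\hat u-P_C(u-\lambda F(u))\|\le\frac12\|b\|$. So the first term of $R(u)$ is at most $\frac94\|b\|^2$, and the last claim follows. □

**Definition 2.1** A *control* is a finite sequence $J=(j_1,\dots,j_M)$ of indices. The indices range over $j\ge1$ for feasibility problems and over $j\ge0$ otherwise. With the convention $u_0=0$ for $u\in\mathbb R^M$, let

$$\mathcal M=\{u:0\le u_1\le\dots\le u_M\le1\},\qquad W_j=\{u:u_i=u_{i-1}\text{ whenever }j_i\ne j\}.$$

A *plan* for $J$ consists of a vector $\tau\in\mathcal M$ with $\tau_M=1$ and a vector $\zeta_j\in\mathcal M\cap W_j$ for each $j$. We put

$$v_i=\sum_jl_j(\zeta_{j,i}-\tau_i)^2,\qquad V(J)=\min_{\text{plans}}\ \max_{1\le i\le M}v_i .$$

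One may think of $\zeta_{j,i}$ as the position of walker $j$ at time $i$, when only walker $j_i$ may move. The walkers try to stay near a marker $\tau_i$ that travels from $0$ to $1$. Since $\zeta_j=0$ for unused indices, the plans form a finite-dimensional compact convex set, and $V(J)$ is the value of a convex program.

**Lemma 2.4** *Let $m_j\ge0$ be integers with finite sum $M\ge1$. There are a control using each $j$ exactly $m_j$ times and a plan in which $\zeta_j$ increases by $1/m_j$ at each use, such that*

$$0\le\tau_i-\zeta_{j,i}\le1/\max\{1,m_j\}\quad\text{for all }i,j.$$

*Proof* List the pairs $(j,k)$ with $1\le k\le m_j$ in nondecreasing order of $k/m_j$. If $(j,k)$ is the $i$th pair, put $j_i=j$ and $\tau_i=k/m_j$. By time $i$, every pair with ratio below $\tau_i$ has been listed, and none with ratio above $\tau_i$. This gives the bounds. □

## 3 Main results

We denote the inner product and norm of $\ell^2$ by $\xi\cdot\xi'$ and $|\xi|$.

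**Algorithm 3.1** *Choose $x_0\in\mathbb H$, a control of length $M$, a plan and a number $v>\max_iv_i$. Define $\xi_i\in\ell^2$ and $\gamma_i$ by*

$$\xi_{j,i}=\sqrt{l_j/v}\,(\zeta_{j,i}-\tau_i),\qquad\gamma_i=1-\xi_i\cdot\xi_{i-1}.$$

*Then $\xi_0=0$, $|\xi_i|^2=v_i/v<1$ and $\gamma_i>0$. Set $i=1$.*

Step 1. *Compute*

$$w_i=\frac1{\gamma_i}\Big(x_0-\sum_{r<i}g_r-\sum_{r<i}\big[\xi_i\cdot(\xi_r-\xi_{r-1})\big]y_r\Big). \tag{3.1}$$

Step 2. *Use one of the following rules, the same one for every $i$.*

- (a) *For a feasibility problem, put $y_i=P_{K_{j_i}}(w_i)$ and $g_i=\gamma_i(w_i-y_i)$.*
- (b) *For a general problem, with step sizes $\eta_j\ge0$, put $y_i=w_i$ and $g_i=\eta_{j_i}A_{j_i}w_i$.*

Step 3. *If $i<M$, increase $i$ by one and return to Step 1. Otherwise output $\bar x=\sum_{r=1}^M(\tau_r-\tau_{r-1})y_r$.*

*Remark 3.1* The analysis uses the estimate functions of dual averaging [10], with an added concave term. This term keeps the average of the points assigned to each mapping close to $\bar x$. In the limiting case $\xi_i=(-1)^{i+1}\xi_1$ with $|\xi_1|=1$, rule (a) gives $w_{i+1}=2y_i-w_i$ for $i\ge2$. For two sets this is the Peaceman–Rachford iteration, whose ergodic rates are studied in [5].

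For $u\in\mathbb H$, let $\Delta_i(u)\in\ell^2(\mathbb H)$ have the components $\sum_{r\le i}(\xi_{j,r}-\xi_{j,r-1})(y_r-u)$, and put

$$\psi_i(u)=\|u-x_0\|^2+2\sum_{r\le i}\langle g_r,u-y_r\rangle-\|\Delta_i(u)\|^2 .$$

Fix $p\in\Psi$, and put $D=\|x_0-p\|$ and

$$k_j=\sum_{i=1}^M(\zeta_{j,i}-\zeta_{j,i-1})y_i+(1-\zeta_{j,M})p .$$

Since $\tau_M=1$, these definitions give

$$\|\Delta_M(p)\|^2=\frac1v\sum_jl_j\|k_j-\bar x\|^2. \tag{3.2}$$

**Proposition 3.1** *For $1\le i\le M$ and $u\in\mathbb H$,*

$$\psi_i(u)=\psi_{i-1}(y_i)+2\langle g_i+\gamma_i(y_i-w_i),u-y_i\rangle+(1-|\xi_i|^2)\|u-y_i\|^2. \tag{3.3}$$

*Proof* The $j$th component of $\Delta_i(u)$ equals that of $\Delta_{i-1}(y_i)$ minus $\xi_{j,i}(u-y_i)$. Expand $\psi_i$ about $y_i$. The constant and quadratic terms are as stated. The linear term is twice the inner product of $u-y_i$ with

$$y_i-x_0+\sum_{r\le i}g_r+\sum_{r<i}\big[\xi_i\cdot(\xi_r-\xi_{r-1})\big](y_r-y_i).$$

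The bracketed coefficients sum to $1-\gamma_i$. By (3.1), this vector therefore equals $g_i+\gamma_i(y_i-w_i)$. □

**Proposition 3.2** *For a feasibility problem, rule* (a) *gives $R(\bar x)\le vD^2$.*

*Proof* The linear term in (3.3) vanishes. Since $\psi_0\ge0$, induction gives $\psi_M\ge0$ on $\mathbb H$. The projection inequality gives $\langle g_r,p-y_r\rangle\le0$, so $\|\Delta_M(p)\|^2\le D^2$. Each $k_j$ is a convex combination of points of $K_j$, so $d(\bar x,K_j)\le\|\bar x-k_j\|$. Now apply (3.2). □

**Proposition 3.3** *Use the control and plan of Lemma 2.4 with $m_0\ge1$, and let $v=2\sum_{j\ge0}l_j/\max\{1,m_j\}^2$. Let $\Gamma>0$ be such that $\eta_j:=\Gamma l_j/m_j\le\frac13$ whenever $m_j\ge1$. Then rule* (b) *gives*

$$\|\bar x-p\|\le\sqrt2D,\qquad R(\bar x)\le(116/\Gamma+16v)D^2 .$$

*Proof* Put $G_i=\sum_{r\le i}\eta_{j_r}\|A_{j_r}y_r\|^2$. Since $|\xi_i|^2\le\frac12$, identity (3.3) gives $\psi_i(u)\ge\psi_{i-1}(y_i)-2\|g_i\|^2$. By induction,

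$$\psi_i(u)\ge-\tfrac23G_i\quad\text{for all }u. \tag{3.4}$$

By (2.2), $2\sum_{r\le i}\langle g_r,p-y_r\rangle\le-\frac43G_i$. Taking $u=p$ in (3.4) and using (3.2), we obtain

$$G_M\le\tfrac32D^2,\qquad\sum_{j\ge0}l_j\|k_j-\bar x\|^2\le vD^2. \tag{3.5}$$

From (3.3) and (3.4) we also get

$$\tfrac12\|p-y_i\|^2\le\psi_i(p)-2\langle g_i,p-y_i\rangle-\psi_{i-1}(y_i)\le D^2-\tfrac43G_{i-1}+\tfrac23G_{i-1}\le D^2.$$

Hence $\|\bar x-p\|\le\sqrt2D$ and $\|\bar x-x_0\|^2\le6D^2$. Now (3.4) with $u=\bar x$ gives

$$2\sum_{i}\langle g_i,y_i-\bar x\rangle\le6D^2+\tfrac23G_M .$$

Put $b_j=B_j\bar x$. If $m_j\ge1$, then $k_j$ is the mean of the points $y_i$ with $j_i=j$. By (2.3), the left side above is therefore at least

$$\Gamma\sum_{m_j\ge1}l_j\big(\|b_j\|^2+2\langle b_j,k_j-\bar x\rangle\big)-5G_M\ \ge\ \frac\Gamma2\sum_{m_j\ge1}l_j\big(\|b_j\|^2-4\|k_j-\bar x\|^2\big)-5G_M .$$

If $m_j=0$, then $j\ge1$ and $k_j=p$, so $\|b_j\|\le\|\bar x-k_j\|$ by (2.1). Combining these bounds with (3.5) gives $\sum_{j\ge0}l_j\|b_j\|^2\le(29/\Gamma+4v)D^2$. Lemma 2.3 finishes the proof. □

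We turn to lower bounds. By translation we take $x_0=0$, and by adding calls whose answers are ignored we assume that a method uses its whole budget. Choosing new directions orthogonal to all earlier queries is the resisting oracle technique [9]. Letting the components depend on the order of the calls is an idea of [14]. For a positive probability vector $\pi$, write $\|u\|_\pi^2=\sum_i\pi_iu_i^2$.

**Proposition 3.4** *Let $\pi\in\mathbb R^N$ be a positive probability vector. For every method for feasibility problems there are closed affine subspaces $K_j$, with a common point of norm one, such that the output $x$ satisfies*

$$d(x,K_j)\ge\|\tau-\zeta_j\|_\pi\quad\text{for all }j\ge1,$$

*where $(\tau,\zeta)$ is a plan for the control that the method uses on this problem.*

*Proof* Step 1: the subspaces. Suppose that a control of length $N$ and orthonormal vectors $e_1,\dots,e_N$ are given. Put

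$$\Lambda u=\sum_i\sqrt{\pi_i}\,u_ie_i,\qquad p=\Lambda(1,\dots,1),\qquad K_j=p+\Lambda W_j+\{e_1,\dots,e_N\}^\perp .$$

For $q\in\mathbb H$, define $u(q)\in\mathbb R^N$ by $u(q)_i=1-\langle q,e_i\rangle/\sqrt{\pi_i}$. Let $\Pi_j$ be the projection onto $W_j$ in the norm $\|\cdot\|_\pi$. Then

$$P_{K_j}(q)-q=\Lambda\big(u(q)-\Pi_ju(q)\big). \tag{3.6}$$

The times $i$ with $j_i=j$ start consecutive blocks of coordinates. The map $\Pi_j$ replaces the entries before the first block by zero, and the entries in each block by their $\pi$-mean.

Step 2: the answers. Let the $i$th call be to $P_{K_{j_i}}$ at $q_i$, and suppose that $q_i\perp e_r$ for all $r\ge i$. Then $u(q_i)_r=1$ for $r\ge i$, and a block of $j_i$ starts at $i$. So the entries of $u(q_i)-\Pi_{j_i}u(q_i)$ vanish from position $i$ on. The answer (3.6) thus depends only on $q_i$, on $j_1,\dots,j_i$ and on $e_1,\dots,e_{i-1}$.

We may therefore give this answer first, and then choose a unit vector $e_i$ orthogonal to $q_1,\dots,q_i,e_1,\dots,e_{i-1}$. We choose $e_N$ orthogonal to the output $x$ as well. The resulting subspaces reproduce all the answers. The vector $u=u(x)$ satisfies $u_N=1$ and $d(x,K_j)=\|u-\Pi_ju\|_\pi$.

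Step 3: the plan. Let $\Pi$ be the projection onto $\mathcal M$ in the norm $\|\cdot\|_\pi$, and let $w\in\mathbb R^N$. Each of the following changes keeps $\Pi w$ in $\mathcal M$ and does not increase its distance to $w$:

- replacing its last entry by $1$, if $w_N=1$;
- replacing its first entry by $0$, if $w_1=0$;
- replacing entries $i-1$ and $i$ by their $\pi$-mean, if $i\ge2$ and $w_{i-1}=w_i$.

The projection is unique, so these changes leave $\Pi w$ unaltered. Hence $\tau=\Pi u$ and $\zeta_j=\Pi\Pi_ju$ form a plan. The claim follows because $\Pi$ is nonexpansive. □

The next proposition is the source of the cube roots. It does not involve the weights.

**Proposition 3.5** *Let $\pi_i=1/(2N-1)$ for $i<N$ and $\pi_N=N/(2N-1)$. For every control of length $N$ and every plan there are an index $j_*$ and real numbers $n_j\ge0$ with $\sum_jn_j\le N$ such that*

$$\|\tau-\zeta_j\|_\pi\ge\frac1{170(1+n_j)}\quad\text{for all }j\ne j_* .$$

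*Proof* Extend $\tau$ and each $\zeta_j$ by their last values up to time $2N$, and put

$$\delta_j^2=\sum_{i=0}^{2N-1}(\tau_i-\zeta_{j,i})^2=(2N-1)\|\tau-\zeta_j\|_\pi^2 .$$

These numbers take finitely many values. Let $j_*$ minimize them.

Step 1: interpolation. Let $Y$ be the piecewise linear function on $[0,2N]$ with $Y(i)=\tau_i$, and let $Z_j(s)=\zeta_{j,\lfloor s\rfloor}$. Fix $j\ne j_*$. At each time at least one of $\zeta_j$ and $\zeta_{j_*}$ does not move. Hence

$$\sum_{i=1}^N(\tau_i-\tau_{i-1})^2\le4(\delta_j^2+\delta_{j_*}^2)\le8\delta_j^2 .$$

The integral of $(Y(s)-\tau_{\lfloor s\rfloor})^2$ is one third of the left side. Therefore

$$\|Y-Z_j\|_{L^2(0,2N)}\le(1+\sqrt{8/3})\,\delta_j\le3\delta_j. \tag{3.7}$$

Step 2: the numbers $n_j$. For an integer $t\in[0,2N]$, let $\rho(t)>0$ be the maximum of $|Y(s)-Y(t)|/|s-t|$ over integers $s\ne t$ in $[0,2N]$. By piecewise linearity, $|Y(s)-Y(t)|\le\rho(t)|s-t|$ for all real $s\in[0,2N]$. Also $\rho(2N)\le1/N$, because $Y=1$ on $[N,2N]$.

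We use the covering argument behind the Hardy–Littlewood and Kolmogorov inequalities [6]. Suppose that $\rho(t)\ge r>0$ at $k$ integers. Each of them is an endpoint of a nondegenerate closed interval $I$ with integer endpoints, on which $Y$ increases by at least $r|I|$. Take a minimal subfamily covering the $k$ integers. No point lies in three of its members, so their total length is at most $2/r$. Each $I$ contains at most $2|I|$ integers, and so $k\le4/r$.

Thus the $k$th largest of $\rho(1),\dots,\rho(N)$ is at most $4/k$, and $\sum_{t=1}^N\rho(t)^{1/2}\le4\sqrt N$. Consequently the numbers

$$n_j=\frac{\sqrt N}4\sum_{t:\,j_t=j}\rho(t)^{1/2}$$

have sum at most $N$.

Step 3: the estimate. The times $t$ with $j_t=j$ divide $[0,2N]$ into intervals $I=[a,b]$, and $Z_j$ equals a constant $c$ on each $[a,b)$. Put $h_I=Y(b)-Y(a)$, so that $\sum_Ih_I=1$.

If $Y(b)-c\ge h_I/2$, put $t_I=b$. This case holds on the first interval, where $c=0=Y(0)$. Otherwise $c-Y(a)\ge h_I/2$, and we put $t_I=a$. In both cases $|I|\ge h_I/\rho(t_I)$ and

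$$|Y(s)-c|\ge h_I/2-\rho(t_I)|s-t_I|\quad\text{for }s\in I .$$

Integration gives $\int_I(Y-Z_j)^2\ge h_I^3/(24\rho(t_I))$.

Each time $t$ with $j_t=j$ occurs at most twice as a $t_I$, and the only other possible value of $t_I$ is $2N$. Hence $\sum_I\rho(t_I)^{1/2}\le(1+8n_j)/\sqrt N$. By (3.7) and Hölder's inequality,

$$9\delta_j^2\ge\frac1{24}\sum_I\frac{h_I^3}{\rho(t_I)}\ge\frac{(\sum_Ih_I)^3}{24\,(\sum_I\rho(t_I)^{1/2})^2}\ge\frac N{1536(1+n_j)^2}.$$

Since $\|\tau-\zeta_j\|_\pi^2\ge\delta_j^2/(2N)$ and $18\cdot1536<170^2$, the claim follows. □

The term $1/N$ comes from a variant of the cyclic shift used for one mapping in [11].

**Proposition 3.6** *Suppose that a method calls $F$ at most $N$ times and calls the mappings $S_j$ any finite number of times. Then on some problem with $d(x_0,\Psi)\le1$ its output satisfies $R(x)\ge1/(17(N+1))$.*

*Proof* For orthonormal $e_0,\dots,e_{N+1}$, let $U$ be the linear map with $Ue_i=e_{i+1}$ for $i\le N$, $Ue_{N+1}=e_0$, and $U=0$ on the orthogonal complement. Put $c=(N+1)^{-1/2}$, $p=c\sum_{i=1}^{N+1}e_i$ and

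$$C=\mathbb H,\qquad F(x)=\tfrac L2(I-U)(x-p),\qquad T_jx=x-\langle x,e_0\rangle e_0 .$$

Since $\|U\|\le1$, the mapping $F$ is monotone and $L$-Lipschitz continuous. Also $p\in\Psi$ and $\|p\|=1$.

Fix $e_0$ first. When $F$ is called for the $i$th time, at $q_i$, choose $e_i$ orthogonal to $q_1,\dots,q_i,e_0,\dots,e_{i-1}$. At the end choose $e_{N+1}$ orthogonal to all these vectors and to the output $x$. We have $(I-U)p=c(e_1-e_0)$ and $Uq_i=\sum_{r<i}\langle q_i,e_r\rangle e_{r+1}$, so every answer uses only vectors already chosen.

With $\alpha=\langle x,e_0\rangle$, we get $\langle\lambda F(x),e_0\rangle=(\alpha+c)/4$. Hence $R(x)\ge(\alpha+c)^2/16+\alpha^2\ge c^2/17$. □

**Theorem 3.1** *Consider feasibility problems with $d(x_0,\Psi)\le1$.*

(i) *For every control $J$ of length $N$, the infimum of the worst-case error over the methods that follow $J$ is exactly $V(J)$.*

(ii) *If $l_1=\dots=l_m=1/m$, then $\mathcal P_N=V(J_{\rm cyc})$, where $J_{\rm cyc}=(1,\dots,m,1,\dots,m,\dots)$ has length $N$.*

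*Both lower bounds hold already for affine subspaces.*

*Proof* (i) For the upper bound, apply Proposition 3.2 with an optimal plan and let $v\downarrow V(J)$.

For the lower bound, let $0<\varepsilon<1$. Mixing the vector of Lemma 2.1 with the uniform vector gives a positive $\pi$ such that $\sum_i\pi_iv_i\ge(1-\varepsilon)V(J)$ for all plans. Proposition 3.4 then gives

$$R(x)\ge\sum_jl_j\|\tau-\zeta_j\|_\pi^2=\sum_i\pi_iv_i\ge(1-\varepsilon)V(J).$$

(ii) By (i), only the lower bound needs proof. Taking $K_j=\mathbb H$ for $j>m$, we may assume that the method uses only the indices $1,\dots,m$. Choose $\pi$ as in (i) for $J_{\rm cyc}$, and apply Proposition 3.4. It suffices to convert the resulting plan into a plan for $J_{\rm cyc}$ without increasing $\sum_i\pi_iv_i$.

For each $j\le m$, the uses of $j$ divide $\{0,\dots,N\}$ into intervals $[a,b)$. Put $\pi_0=0$ and

$$\omega(a,b)=\min_c\sum_{a\le i<b}\pi_i(\tau_i-c)^2,$$

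where $c=0$ is imposed if $a=0$. The sum of $\omega$ over all $N+m$ intervals is at most $m\sum_i\pi_iv_i$. For $a<a'<b'<b$ we have the quadrangle inequality, familiar from scalar quantization [15]:

$$\omega(a,b')+\omega(a',b)\le\omega(a,b)+\omega(a',b'). \tag{3.8}$$

To see this, let $c$ and $c'$ be optimal for $[a,b)$ and $[a',b')$. Since $c'$ is a mean of the nondecreasing sequence $\tau$ over $[a',b')$, we have $\tau_i\le c'$ for $i<a'$ and $\tau_i\ge c'$ for $i\ge b'$. If $c\le c'$, which always holds when $a=0$, use $c$ on $[a,b')$ and $c'$ on $[a',b)$. Otherwise use $c'$ on $[a,b')$ and $c$ on $[a',b)$. This proves (3.8).

Replace strictly nested pairs of intervals according to (3.8) for as long as possible. Each exchange lowers the sum of the squared lengths, so the process ends. The left endpoints remain $0,\dots,0,1,\dots,N$, and the right endpoints remain $1,\dots,N,N+1,\dots,N+1$. At the end they are matched in increasing order, which gives the intervals of $J_{\rm cyc}$. Their optimal constants, together with $\tau$, form the required plan. □

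**Theorem 3.2** *For all $N\ge1$ and all weights $l_1\ge l_2\ge\dots\ge0$ with sum one,*

$$10^{-6}\,\Phi_N\le\mathcal P_N\le25\,\Phi_N,\qquad 10^{-6}\Big(\frac1N+\Phi_N\Big)\le\mathcal E_N\le10^5\Big(\frac1N+\Phi_N\Big).$$

*Proof* Step 1: the lower bounds. By Propositions 3.4 and 3.5, every method has a feasibility problem on which

$$R(x)\ge170^{-2}\sum_{j\ne j_*}l_j(1+n_j)^{-2}.$$

If $j_*\ne1$, use $l_1\ge l_{j_*}$ and assign the number $n_1$ to the index $j_*$. Lemma 2.2 then gives $\mathcal E_N\ge\mathcal P_N\ge\Phi_N/231200$. Proposition 3.6 gives $\mathcal E_N\ge1/(34N)$. Both lower bounds follow.

In the remaining steps, let $n_j$ ($j\ge2$) be the numbers from the second claim of Lemma 2.2.

Step 2: the upper bound for $\mathcal P_N$. Put $m_1=\lceil N/2\rceil$ and $m_j=\lfloor n_j/2\rfloor$ for $j\ge2$. Their sum is at most $N$. Take the plan of Lemma 2.4 and replace $\tau$ by $\zeta_1$, which gives another plan. Since $m_1\ge\max\{1,m_j\}$, we have

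$$|\zeta_{j,i}-\zeta_{1,i}|\le\frac1{\max\{1,m_j\}}\le\frac5{1+n_j}\quad(j\ge2).$$

Hence $\max_iv_i\le25\Phi_N$, and Proposition 3.2 gives $\mathcal P_N\le25\Phi_N$.

Step 3: the upper bound for $\mathcal E_N$. If $N<5$, return $x_0$, for which $R(x_0)\le(5/2)^2+4$. Otherwise put $n=\lfloor N/5\rfloor\ge N/9$, $\Gamma=n/6$ and

$$m_0=m_1=n,\qquad m_j=\lfloor n(l_j+n_j/N)\rfloor\quad(j\ge2).$$

An evaluation of $A_0$ costs two calls, so rule (b) makes at most $5n\le N$ calls. If $m_j\ge1$, then $m_j\ge nl_j/2$, and so $\eta_j\le\frac13$.

The inequality $\max\{1,\lfloor t\rfloor\}\ge(1+t)/3$ for $t\ge0$ gives $\max\{1,m_j\}\ge(1+n_j)/27$ for $j\ge2$. Thus $v\le4/n^2+1458\Phi_N$. Proposition 3.3 now gives

$$R(\bar x)\le\Big(\frac{760}n+23328\,\Phi_N\Big)D^2\le10^5\Big(\frac1N+\Phi_N\Big)D^2 .$$

This completes the proof. □

**Corollary 3.1** *For fixed weights, $\mathcal P_N=O(N^{-2})$ if and only if $\sum_jl_j^{1/3}<\infty$, and $\mathcal E_N=O(N^{-1})$ if and only if $l_j=O(j^{-2})$.*

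*Proof* If $\sum_jl_j^{1/3}<\infty$, monotonicity gives $l_j=O(j^{-3})$, so both terms of $\Phi_N$ are $O(N^{-2})$. The converse follows from the first term. If $l_j=O(j^{-2})$, both terms are $O(N^{-1})$. The converse follows from $Nl_{2N+1}\le\Phi_N$. □

*Remark 3.2* The optimal order is compatible with the strong convergence proved in [17]. Let all weights be positive and let $p=P_\Psi(x_0)$. Run $\lfloor\sqrt N\rfloor$ iterations of (1.3) with $x_1=x_0$ and parameters admissible in [17]. This costs at most $3N$ calls and produces a point $x'$. By [17, Proposition 3.3 and Theorem 3.1], $\langle x'-p,x_0-x'\rangle\ge0$ and $x'\to p$ as $N\to\infty$. In particular, $\|x'-p\|\le\|x_0-p\|$. Now start the method of Step 3 at $x'$. Its output obeys the same error bound, and $\|\bar x-p\|\le\sqrt2\|x'-p\|\to0$.

*Remark 3.3* Let $\beta_1\ge\dots\ge\beta_m>0$. The function $f_j=\frac{\beta_j}2d(\cdot,K_j)^2$ is convex and has a $\beta_j$-Lipschitz gradient. Its value, gradient and proximal points at $x$ are determined by $P_{K_j}(x)$. Theorem 3.2 therefore gives a lower bound of order $N^{-2}(\sum_{j=2}^m\beta_j^{1/3})^3$ for deterministic minimization of $\sum_jf_j$ with $N\ge m$ such calls, when a minimizer lies within distance one of $x_0$. This extends [14, Theorem 3] to unequal smoothness constants.

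## 4 Examples

*Example 4.1* Let $l_j$ be proportional to $j^{-s}$ with $s>1$. The first two rows of Table 1 follow from Theorem 3.2. The implied constants depend on $s$.

**Table 1** Order of the worst-case error after $N$ calls

| | $1<s\le2$ | $2<s<3$ | $s=3$ | $s>3$ |
|---|---|---|---|---|
| $\mathcal P_N$ | $N^{1-s}$ | $N^{1-s}$ | $N^{-2}\log^3N$ | $N^{-2}$ |
| $\mathcal E_N$ | $N^{1-s}$ | $N^{-1}$ | $N^{-1}$ | $N^{-1}$ |
| Lower bound for (1.3) on problem (1.1) | $N^{(1-s)/2}$ | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ |

For the last row, take $x_1=x_0$. Then $n$ iterations of (1.3) make $n(n+5)/2$ calls, so $n\le\sqrt{2N}$. Only $2n$ of these calls are to $F$, and Proposition 3.6 gives a problem with error at least $1/(17(2n+1))$.

Next take $C=\mathbb H$, $F=0$, $T_j=I$ for $j\le n$ and $T_j\equiv p$ for $j>n$, where $\|p-x_0\|=1$. During the first $n$ iterations the method stays at $x_0$, so its error is $\sum_{j>n}l_j\asymp n^{1-s}$. These two problems give the last row. For every $s>1$, the worst-case error of (1.3) is thus at least a constant times $\sqrt{\mathcal E_N}$, whatever the inertial parameters are.

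*Example 4.2* Let $l_1=\dots=l_m=1/m$ with $m\ge2$, and let $N\ge m$. By Theorem 3.1, $\mathcal P_N=V:=V(J_{\rm cyc})$. For a plan for $J_{\rm cyc}$, put $b_i=\zeta_{j_i,i}$ for $i\ge1$ and $b_i=0$ for $i\le0$. The positions at time $i$ are $b_i,\dots,b_{i-m+1}$. Therefore

$$v_i\ge\frac1{m^2}\sum_{0\le k<k'<m}(b_{i-k}-b_{i-k'})^2, \tag{4.1}$$

with equality when $\tau_i$ is the mean position. Note that $m^{-2}\sum_{k<k'}(k'-k)^2=(m^2-1)/12$.

Take $b_i=\min\{1,i/(N-m+1)\}$ for $i\ge1$, and let $\tau_i$ be the mean position. This is a plan, and it gives

$$V\le\frac{m^2-1}{12(N-m+1)^2}.$$

In an optimal plan, $v_N\le V$ implies $b_{N-r}\ge(1-\sqrt{mV})_+$ for $0\le r<m$. Hence

$$\sum_{i=1}^N(b_{i-k}-b_{i-k'})=\sum_{r=k}^{k'-1}b_{N-r}\ge(k'-k)(1-\sqrt{mV})_+ .$$

Averaging (4.1) over $i$ and using the Cauchy–Schwarz inequality gives $V\ge(1-\sqrt{mV})_+^2(m^2-1)/(12N^2)$. Since $V\to0$, we conclude that

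$$\lim_{N\to\infty}N^2\,\mathcal P_N=\frac{m^2-1}{12}.$$
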